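# A short proof of the error bounds for the semi-parametric latent differential network model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the elementwise error bound of He, Ji, Xie, Zhang and Xue (2018) for rank-based estimation of a differential network. The proof evaluates a single constraint, at a weighted largest entry of the error matrix. It needs no Kronecker product, restricted eigenvalue bound or shifting inequality. Part A states the results for continuous, binary and mixed data, with constants at least as good as the original ones. Part B proves them.

# Part A: Theoretical analysis

The main result of the supplement to He et al. (2018) is its Theorem 1.3, an elementwise error bound from which sign recovery and a Frobenius bound follow. Section 1 keeps the numbering of these three theorems.

For a matrix or vector $V$, let $|V|_\infty$ be the largest absolute value of an entry, and let $|V|_1$ be the sum of the absolute values of all entries. For a symmetric matrix, put $N(V)=\sum_{j\le k}|V_{jk}|$. The Frobenius norm is $\|V\|_{\mathrm F}$. The standard normal distribution function is $\Phi$, and $\Phi_2(\cdot,\cdot\,;r)$ is its bivariate version with correlation $r$.

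## 1 Theoretical properties for continuous data

We observe $n_X$ independent copies of $X\in\mathbb R^p$ and $n_Y$ independent copies of $Y\in\mathbb R^p$, with $n=\min(n_X,n_Y)\ge2$. Each $X_j$ is a strictly increasing function of $Z_j$, where $Z$ is centered Gaussian with a nonsingular correlation matrix $\Sigma^X$ as its covariance. The same holds for $Y$ with $\Sigma^Y$. The target is

$$\Delta_0=(\Sigma^Y)^{-1}-(\Sigma^X)^{-1},\qquad\text{so that}\qquad \Sigma^X\Delta_0\Sigma^Y=\Sigma^X-\Sigma^Y. \tag{1.1}$$

Kendall's statistic

$$\widehat\tau^X_{jk}=\binom{n_X}{2}^{-1}\sum_{i<i'}\operatorname{sgn}(X_{ij}-X_{i'j})\operatorname{sgn}(X_{ik}-X_{i'k})$$

satisfies the classical identity $\Sigma^X_{jk}=\sin(\frac\pi2E\widehat\tau^X_{jk})$ (Kruskal, 1958). Let $\widehat S^X$ have unit diagonal and off-diagonal entries $\sin(\frac\pi2\widehat\tau^X_{jk})$, and define $\widehat S^Y$ in the same way. Write

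$$R(\Delta)=\widehat S^X\Delta\widehat S^Y-\widehat S^X+\widehat S^Y .$$

The estimator $\widehat\Delta$ is any minimizer of $N(\Delta)$ over symmetric $\Delta$ subject to

$$|R(\Delta)_{jk}+R(\Delta)_{kj}|\le\lambda_n\quad(j<k),\qquad |R(\Delta)_{jj}|\le\lambda_n\quad(1\le j\le p). \tag{1.2}$$

This is the constraint $|\Gamma^\top\widehat S\Gamma\theta-\Gamma^\top\widehat s|_\infty\le\lambda_n$ used in the supplement, written entry by entry. There $\theta$ lists the upper triangle of $\Delta$, and $\Gamma\theta=\mathrm{Vec}(\Delta)$. All proofs below apply unchanged if the diagonal tolerance is tightened to $\lambda_n/2$.

The conditions are those of He et al. (2018).

**(C1)** $\Delta_0$ has $s$ nonzero entries on or above the diagonal, where $1\le s<p$, and $|\Delta_0|_1\le M$.

**(C2)** $\sigma\le\sigma^P_{\min}/(2s)$, where

$$\sigma=4\mu,\qquad \mu=\max_{j\ne k}\max(|\Sigma^X_{jk}|,|\Sigma^Y_{jk}|),\qquad \sigma^P_{\min}=2\min_{j,k}(1,\,1+\Sigma^X_{jk}\Sigma^Y_{jk}).$$

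Since $0<\sigma^P_{\min}\le2$, condition (C2) gives

$$\mu\le\frac1{4s},\qquad \kappa:=\frac{\sigma^P_{\min}}2-(4s-2)\mu>0. \tag{1.3}$$

The bounds are stated with a constant $K$ that is at most the constant of He et al.:

$$K:=1+\frac1\kappa\ \le\ \frac2{\sigma^P_{\min}}+\frac1\kappa=\frac{2}{\sigma^P_{\min}}\left\{1+\frac{\sigma^P_{\min}}{\sigma^P_{\min}-(2s-1)\sigma}\right\}.$$

In the next three theorems, assume (C1) and (C2), and take

$$\lambda_n=C\sqrt{\frac{\log p}{n}},\qquad C\ge24\pi(2M+1).$$

The first theorem concerns the thresholded matrix $\widehat\Delta_{\tau_n}$, with entries $\widehat\Delta_{jk}I(|\widehat\Delta_{jk}|>\tau_n)$.

**Theorem 1.1.** Let $\tau_n\ge K\lambda_n$, and suppose every nonzero entry of $\Delta_0$ exceeds $2\tau_n$ in absolute value. With probability at least $1-p^{-2}$, the matrices $\widehat\Delta_{\tau_n}$ and $\Delta_0$ have the same support and signs.

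**Theorem 1.2.** With probability at least $1-p^{-2}$,

$$\|\widehat\Delta-\Delta_0\|_{\mathrm F}\le\sqrt{3s}\,K\lambda_n .$$

Both are by-products of the proof of the main theorem.

**Theorem 1.3.** With probability at least $1-p^{-2}$, a minimizer exists and every minimizer satisfies

$$|\widehat\Delta-\Delta_0|_\infty\le K\lambda_n .$$

These statements imply the original ones. The factor $\sqrt{5s}$ becomes $\sqrt{3s}$, and the assumption $n>\log p$ is not needed.

The only earlier proof of Theorem 1.3 that I know is that of He et al. (2018). It adapts the Gaussian analysis of Zhao et al. (2014), whose scheme is that of Lounici (2008). It tabulates the entries of $\Gamma^\top(\Sigma^Y\otimes\Sigma^X)\Gamma$, bounds a restricted quadratic form, and passes from an $\ell_2$ bound to an $\ell_1$ bound and then to an $\ell_\infty$ bound. For the Frobenius norm it also uses the shifting inequality of Cai et al. (2010). None of these steps appears below.

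One step of that proof also needs repair. It takes every diagonal entry of the tabulated matrix to be at least $\sigma^P_{\min}$. The diagonal entries indexed by pairs $(j,j)$ equal $1$, whereas (C2) forces $\sigma^P_{\min}\ge15/8$.

Two ideas used here are borrowed. The cone inequality is the usual one for the Dantzig selector (Candès and Tao, 2007). Passing directly from it to a sup-norm bound is the sensitivity method of Gautier and Tsybakov (2011), which Rosenbaum and Tsybakov (2013) apply to noisy designs. Both papers also obtain other norms by interpolation.

Their sensitivity bound is $1-2\rho s$ for a matrix with unit diagonal and off-diagonal entries bounded by $\rho$. This does not yield Theorem 1.3. Once each row of the tabulated matrix is divided by its diagonal entry, (C2) allows $\rho=1/(2s)$, and the bound vanishes. What this note adds is to work with the $p\times p$ error matrix itself and to weight its off-diagonal entries by $4/3$. That gives the stated constant on the whole range of (C2), with $C$ independent of $s$.

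## 2 Theoretical properties for binary data

Now only $X_j=I(Z_j>\Lambda_j)$ is observed, and likewise in the second group. One more condition is needed.

**(B)** All cutoffs in both groups satisfy $|\Lambda_j|\le M$.

For $j\ne k$ we have $E\widehat\tau_{jk}=2\operatorname{Cov}(X_j,X_k)=F(\Sigma_{jk};\Lambda_j,\Lambda_k)$, where group labels are omitted and

$$F(r;a,b)=2\{\Phi_2(a,b;r)-\Phi(a)\Phi(b)\}.$$

Following Fan et al. (2017), set $\widehat\Lambda_j=\Phi^{-1}(1-\bar X_j)$, where $\bar X_j$ is the sample mean. Let $\widehat S_{jk}=\widehat S_{kj}$ be the solution $r\in(-1,1)$ of $F(r;\widehat\Lambda_j,\widehat\Lambda_k)=\widehat\tau_{jk}$. If an estimated cutoff is infinite or there is no solution, any value in $[-1,1]$ may be used. The diagonal of $\widehat S$ is $1$, and $\widehat\Delta$ is defined by (1.2) as before.

**Theorem 2.1.** Under (C1), (C2) and (B), Theorems 1.1–1.3 hold for binary data whenever $C\ge C_0$, where $C_0$ depends only on $M$.

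## 3 Theoretical properties for mixed data

Suppose some coordinates are binary and the others continuous. Pairs of the same type are treated as above. For binary $X_j$ and continuous $X_k$, let $Z'$ be an independent copy of $Z$. Then

$$E\widehat\tau_{jk}=2E\{X_j\operatorname{sgn}(Z_k-Z_k')\}=H(\Sigma_{jk};\Lambda_j),\qquad H(r;a)=4\Phi_2(a,0;r/\sqrt2)-2\Phi(a),$$

as in Fan et al. (2017). The entry $\widehat S_{jk}$ solves $H(r;\widehat\Lambda_j)=\widehat\tau_{jk}$, with the same conventions.

**Theorem 3.1.** Under (C1), (C2), and (B) for the binary coordinates, Theorems 1.1–1.3 hold for mixed data whenever $C\ge C_0$, where $C_0$ depends only on $M$.

These two theorems contain Theorems 2.1–2.3 and 3.1–3.3 of He et al. (2018). Their conditions (B3) and (M3) are automatic, because $\mu\le1/4$.

**Remark 3.2.** The bound on $|\Delta_0|_1$ in (C1) is automatic too. Expanding the product gives $|\Sigma^X\Delta_0\Sigma^Y-\Delta_0|_\infty\le\mu|\Delta_0|_1$. By (1.1) and (1.3),

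$$|\Delta_0|_1\le2s|\Delta_0|_\infty\le2s(2\mu+\mu|\Delta_0|_1)\le1+\tfrac12|\Delta_0|_1 .$$

Thus $M=2$ and $C=120\pi$ always suffice in Section 1. The proofs do not use this remark.

# Part B: Proofs of the theorems

The only concentration result used is that of Hoeffding (1963). A U-statistic $U$ of order $q$, based on $\nu$ independent and identically distributed observations and with kernel in $[-1,1]$, satisfies

$$P(|U-EU|>t)\le2\exp(-\lfloor\nu/q\rfloor t^2/2).$$

The first lemma is its standard consequence for rank correlations, as in Liu et al. (2012). Put $t=6\sqrt{\log p/n}$. Let $\mathcal E$ be the event that, in both groups, every $\widehat\tau_{jk}$ with $j<k$ and every sample mean of a binary coordinate lies within $t$ of its expectation.

**Lemma B.1.** We have $P(\mathcal E)\ge1-p^{-2}$. On $\mathcal E$, every pair of continuous coordinates satisfies $|\widehat S_{jk}-\Sigma_{jk}|\le\pi t/2$.

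*Proof.* There are at most $p(p+1)$ statistics, each of order one or two. Since $\lfloor n/2\rfloor\ge n/3$, each deviates by more than $t$ with probability at most $2e^{-nt^2/6}=2p^{-6}$. The total is at most $p^{-2}$ because $p\ge2$. The second claim holds because the sine is 1-Lipschitz. □

The next lemma is needed only for Sections 2 and 3. Its rate is due to Fan et al. (2017); here compactness replaces their explicit derivative estimates.

**Lemma B.2.** Under (C2) and (B), there is a constant $L$, depending only on $M$, such that $|\widehat S-\Sigma|_\infty\le Lt$ in both groups on $\mathcal E$.

*Proof.* For a binary pair, consider the smooth map

$$\Psi(r,a,b)=\bigl(F(r;a,b),\,1-\Phi(a),\,1-\Phi(b)\bigr),\qquad (r,a,b)\in(-1,1)\times\mathbb R^2 .$$

The derivative $\partial_r\Phi_2$ is the bivariate normal density (Plackett, 1954), so $\partial_rF>0$. Hence $\Psi$ is injective with a nonsingular triangular Jacobian, and it is a diffeomorphism onto an open set $\mathcal U$. Let $g$ be the first coordinate of its inverse.

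Put $\widehat u=(\widehat\tau_{jk},\bar X_j,\bar X_k)$ and $u=E\widehat u$. Then $\Sigma_{jk}=g(u)$, and $\widehat S_{jk}=g(\widehat u)$ whenever $\widehat u\in\mathcal U$. The point $u$ lies in the compact set $\Psi([-\frac14,\frac14]\times[-M,M]^2)$. Choose $h>0$ so that the closed sup-norm $h$-neighborhood $\mathcal K$ of this set lies in $\mathcal U$.

On $\mathcal E$ we have $|\widehat u-u|_\infty\le t$. If $t\le h$, the mean value theorem gives $|\widehat S_{jk}-\Sigma_{jk}|\le t\max_{\mathcal K}|\nabla g|_1$. If $t>h$, then $|\widehat S_{jk}-\Sigma_{jk}|\le2\le2t/h$.

For a binary–continuous pair, the same argument applies to $(r,a)\mapsto(H(r;a),1-\Phi(a))$, since $\partial_rH>0$. Lemma B.1 covers continuous pairs. Take $L$ to be the largest of the resulting constants. □

## Proof of Theorem 1.3

Work on $\mathcal E$, and write $A=\Sigma^X$, $B=\Sigma^Y$ and $\lambda=\lambda_n$. By Lemma B.1 and the choice of $C$, the number $\varepsilon=\pi t/2$ satisfies

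$$|\widehat S^X-A|_\infty\le\varepsilon,\qquad|\widehat S^Y-B|_\infty\le\varepsilon,\qquad(4M+2)\varepsilon\le\lambda/4. \tag{B.1}$$

*Step 1: the residual.* Let $\Delta$ be symmetric with $N(\Delta)\le N(\Delta_0)$, so that $|\Delta|_1\le2M$. All true and estimated correlations lie in $[-1,1]$, so $|\widehat S^X_{ja}\widehat S^Y_{bk}-A_{ja}B_{bk}|\le2\varepsilon$. By (1.1),

$$|R(\Delta)-A(\Delta-\Delta_0)B|_\infty\le2\varepsilon|\Delta|_1+2\varepsilon\le\lambda/4 .$$

Taking $\Delta=\Delta_0$ shows that $\Delta_0$ is feasible. Hence a minimizer exists, $N(\widehat\Delta)\le N(\Delta_0)$, and we may also take $\Delta=\widehat\Delta$. With $W=\widehat\Delta-\Delta_0$ and $G=AWB$, the constraints (1.2) then give

$$|G_{jk}+G_{kj}|\le\tfrac32\lambda\quad(j\ne k),\qquad|G_{jj}|\le\tfrac54\lambda. \tag{B.2}$$

*Step 2: the total error.* Define

$$m=\max\Bigl\{\max_j|W_{jj}|,\ \tfrac43\max_{j\ne k}|W_{jk}|\Bigr\}\ \ge\ |W|_\infty .$$

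Split the pairs $j\le k$ into the support $Q$ of $\Delta_0$ and its complement $Q^c$. From $N(\Delta_0+W)\le N(\Delta_0)$, the triangle inequality gives the cone inequality $\sum_{Q^c}|W_{jk}|\le\sum_Q|W_{jk}|$. In $|W|_1$, diagonal pairs count once and the other pairs twice. Therefore

$$|W|_1\le3\sum_{(j,j)\in Q}|W_{jj}|+4\sum_{(j,k)\in Q,\ j<k}|W_{jk}|\le3sm. \tag{B.3}$$

*Step 3: one constraint.* Choose $(j,k)$ at which $m$ is attained. In the sum $G_{jk}=\sum_{a,b}A_{ja}B_{bk}W_{ab}$, the term $(a,b)=(j,k)$ has coefficient $1$. Every other coefficient has absolute value at most $\mu$.

If $j\ne k$, then $|W_{jk}|=\frac34m$. The positions $(j,k)$ and $(k,j)$ contribute $2(1+A_{jk}B_{jk})W_{jk}$ to $G_{jk}+G_{kj}$. By (B.2) and (B.3),

$$\tfrac32\lambda\ \ge\ \tfrac34\sigma^P_{\min}m-2\mu\bigl(3s-\tfrac32\bigr)m\ =\ \tfrac32\kappa m,$$

so $m\le\lambda/\kappa$.

If $j=k$, then $|W_{jj}|=m$, and (B.2) and (B.3) give $\frac54\lambda\ge dm$ with $d=1-(3s-1)\mu$. By (1.3) and $3s-1\le4s-2$, we have $d\ge\kappa$ and $d\ge\frac14$. Thus

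$$m\le\frac\lambda d+\frac\lambda{4d}\le\frac\lambda\kappa+\lambda .$$

In both cases $|W|_\infty\le m\le K\lambda$. □

## Proof of Theorem 1.1

On $\mathcal E$ we have $|W|_\infty\le\tau_n$. The estimate of a zero entry is therefore removed by the threshold. An entry larger than $2\tau_n$ in absolute value has an estimate of the same sign and of absolute value above $\tau_n$, which is kept. □

## Proof of Theorem 1.2

On $\mathcal E$, (B.3) gives $\|W\|_{\mathrm F}^2\le|W|_1|W|_\infty\le3sm^2\le3sK^2\lambda_n^2$. □

## Proof of Theorems 2.1 and 3.1

By Lemma B.2, (B.1) holds on $\mathcal E$ with $\varepsilon=Lt$ as soon as $C\ge C_0:=48L(2M+1)$. The three proofs above use the data only through (B.1) and the fact that the estimated correlations lie in $[-1,1]$. They therefore apply unchanged. □
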